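# How Much Range Extrapolation Needs: From Two-Layer to Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the training data must reach before a ReLU network with weight decay extrapolates a linear function. Xu et al. (2021) give a sufficient condition for two-layer networks in the kernel regime: the data should cover all directions. We show that for minimum-norm networks with biases, the range of the data matters too, and that the range needed grows exponentially with depth. Take a linear target of unit slope on a ball of radius $R$. First, a two-layer network extrapolates exactly if $R>\sqrt3$, and recovers half of the slope if $R<\sqrt3$. On general connected domains, the threshold is an angle of $30^\circ$. Second, a network with $L\ge3$ layers never extrapolates exactly. For large $L$ it has a single critical radius $R^*=\Theta(e^{L/(2e)})$. Below $R^*$, its relative slope error on one side is at least $1-e^{-\Omega(L)}$. Above $R^*$, the error is $(1+o(1))(L-2)/R^2$ on both sides. These results hold for every global minimizer, in every input dimension, and at every width of at least three.

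## 1 Introduction

A short piece of a straight line is enough for a person to draw the rest. Neural networks find this harder: multilayer perceptrons (MLPs) trained to copy a number often fail outside the training interval (Trask et al., 2018). Yet linear targets are central to the theory of extrapolation of Xu et al. (2021). They show that ReLU MLPs become linear along rays, and argue that a larger architecture extrapolates when its MLP modules have only linear functions to learn. Their Theorem 2 supplies the base case. It states that a two-layer network in the neural tangent kernel (NTK) regime learns a linear target if the training distribution covers all directions.

This condition involves no length scale, so a tiny ball satisfies it as well as a huge one. Indeed, its proof uses the kernel of a network without biases. Such a network is positively homogeneous, and its values on any ball around the origin determine it everywhere. A network with biases can bend where the data end. This raises a question: *how much range does it take to extrapolate a linear function, and how does the answer depend on depth?*

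We answer it for the networks selected by weight decay, namely those of least parameter norm among all that fit the data. For a target of unit slope on a ball of radius $R$, the answer is as follows.

| Layers | Radius | Fraction of the slope retained far from the data |
|---|---|---|
| $L=2$ | $R<\sqrt3$ | exactly $1/2$ |
| $L=2$ | $R>\sqrt3$ | exactly $1$ |
| $L\ge3$ | $1\le R\ll e^{L/(2e)}$ | at most $o(1)$ on one side |
| $L\ge3$ | $R\gg e^{L/(2e)}$ | $1-(1+o(1))(L-2)/R^2$ |

The deep threshold comes from a competition between two ways of carrying a signed number through ReLU layers. The network can carry the positive and negative parts separately, at cost $2L$. It can also squeeze the training interval into one nonnegative neuron and expand it at the end, at cost $L+2e\ln R+O(1)$. The second network is flat beyond one end of the interval. Our main work is to prove that no other network, however wide, moves the crossover by more than a constant factor in $R$.

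In summary, we find the threshold for exact extrapolation with two layers. For deeper networks we determine the required range up to a constant factor and the remaining error with its leading constant. We also prove that at large depth the transition is a jump.

### 1.1 Related work

The minimum parameter norm needed to represent a function is well understood for two layers (Savarese et al., 2019; Ongie et al., 2020). Boursier and Flammarion (2023) treat penalized biases in one dimension, where a kink at $x$ is weighted by $\sqrt{1+x^2}$. This weight is the source of our constant $\sqrt3$. Their interpolation results allow a free skip connection, which makes linear targets free. Wang et al. (2022) prove exact recovery of linear targets by two-layer networks with a skip connection.

For deep networks, the closest work is that of Jacot (2023a, 2023b); see also Ongie and Parhi (2026). On a fixed bounded domain, Jacot shows that the cost per layer tends to a notion of rank as $L\to\infty$, and he studies the corrections to this limit. A scalar linear target has rank one, and our squeezed network is an instance of his bottleneck construction. Those results do not determine the dependence on the size of the domain, or the predictions outside it. We need a lower bound near $2L$ for a function of rank one, which bounds based on the Jacobian cannot give.

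Two ingredients of our proofs have earlier versions. Expressing the cost of a layer through Gram matrices is due to Jacot et al. (2022). Using the slack in a log-determinant bound to control the weight matrices appears in Jacot (2023b). We apply these ideas to a pair of opposite inputs, where nonnegativity of the activations forces rank two.

Nerem et al. (2025) and Wittig et al. (2026) prove that suitable regularizers make graph neural networks extrapolate. They use sparsity or Lipschitz penalties, whereas we study ordinary weight decay.

## 2 Preliminaries

Let $\sigma(t)=\max(t,0)$. An $L$-layer MLP with parameters $\theta$ computes
$$h_0=x\in\mathbb R^d,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad f(x)=z_L\in\mathbb R .$$
The hidden widths are fixed and at least three, but otherwise arbitrary. The target is $g(x)=\beta^\top x$ with $\beta\ne0$. The training support is $\mathcal D$, and $\mathbb B_R$ is the closed ball of radius $R$ around the origin.

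**Definition 1** (Minimum-norm fit). A network *fits* $\mathcal D$ if $f=g$ on $\mathcal D$. A *minimum-norm fit* minimizes
$$\|\theta\|^2=\sum_{\ell=1}^L\big(\|W_\ell\|_F^2+\|b_\ell\|^2\big)$$
among such networks.

Minimum-norm fits exist because the constraint set is closed and nonempty. Section 5 relates them to finite samples.

**Definition 2** (Retained slopes). The *retained slopes* of $f$ are
$$s_\pm=\lim_{t\to\pm\infty}\frac{f(t\beta)}{g(t\beta)}.$$

Thus $|1-s_\pm|$ is the relative error far from the data, and exact extrapolation requires $s_+=s_-=1$. We write
$$R_L=e^{L/(2e)},\qquad N=\sum_{k=1}^{L-2}\|\beta\|^{-2k/L}.$$
For $\|\beta\|=1$ we have $N=L-2$. The positive constants $A,C,c,L_0$, and those in $O(\cdot)$, depend only on $\|\beta\|$. In particular, they do not depend on $d$, $L$, $R$ or the widths.

## 3 The Range That Two-Layer Networks Need

With a bias, the first layer sees the input $(x,1)$. The two ends of the target direction then correspond to the vectors $(\pm\beta,0)$. What matters is how close the data come to these two vectors.

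**Theorem 1** (The $30^\circ$ rule). *Let $L=2$, and let $\mathcal D$ be a nonempty connected open set or its closure. Let $K$ be the closed convex cone generated by $\{(x,1):x\in\mathcal D\}$, and put*
$$\rho=\max_{\pm}\ \operatorname{dist}\big((\pm\beta/\|\beta\|,0),\,K\big).$$
*If $\rho<1/2$, every minimum-norm fit equals $g$ on $\mathbb R^d$. If $\rho>1/2$, every minimum-norm fit has $\min(s_+,s_-)<1$.*

*For $\mathcal D=\mathbb B_R$ we have $\rho=(1+R^2)^{-1/2}$, and if $R<\sqrt3$ every minimum-norm fit has $s_+=s_-=1/2$.*

The proof is in Appendix B.1.

**Reading the condition.** The inequality $\rho<1/2$ says that both $(\beta,0)$ and $(-\beta,0)$ make an angle of less than $30^\circ$ with $K$. Covering all directions is not sufficient, since the unit ball fails. It is not necessary either: a long thin tube parallel to $\beta$ succeeds even if it misses the origin.

## 4 The Range That Deep Networks Need

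We begin with two ways in which a deep network saves norm by extrapolating incorrectly. We then show that they account for the error and for the threshold. In the informal discussion we take $g(x)=x$ on $[-R,R]$.

### 4.1 When deep networks fail

The exact network $\sigma(x)-\sigma(-x)$ uses two neurons per layer and costs $2L$.

For the first saving, subtract $\epsilon|x|$ from both neurons of the last hidden layer. Their difference is unchanged, and the weights become cheaper by about $4\epsilon$. To keep both neurons active on the data, add an offset $\epsilon R$, spread over the biases of $L-2$ layers. This costs only about $2\epsilon^2R^2/(L-2)$. Beyond the data one neuron switches off, and the slope drops to $1-\epsilon$. The best choice is $\epsilon\approx(L-2)/R^2$.

For the second saving, encode $x$ as $1+\sigma(x)-\sigma(-x)/R$. This is nonnegative on the data, so one neuron carries it. Decoding requires an amplification by $R$. Over $m$ layers this costs $mR^{2/m}$, which is about $2e\ln R$ for the best $m$.

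These networks are only competitors. To draw a conclusion about the minimizers, we prove that every network with $s_\pm>0$ satisfies
$$\sum_\ell\|W_\ell\|_F^2\ \ge\ 2L+2\ln(s_+s_-).$$
Any saving over $2L$ must therefore be paid for in slope.

**Theorem 2** (Failure of extrapolation). *Let $L\ge3$, $R\ge1$ and $\mathcal D\subseteq\mathbb B_R$. Every minimum-norm fit satisfies*
$$\min(s_+,s_-)<1\qquad\text{and}\qquad \min(s_+,s_-)\le C\,(R/R_L)^{e/2}.$$

The proof is in Appendix B.2. In particular, once there are three layers, no bounded training set gives exact extrapolation.

### 4.2 When deep networks provably extrapolate

The next theorem shows that the scale $R_L$ is sharp, and that the first saving is asymptotically optimal above it.

**Theorem 3** (Sharp extrapolation error). *Let $L\ge3$ and $R\ge AR_L$. Every minimum-norm fit on $\mathbb B_R$ satisfies*
$$s_\pm=1-\frac{N}{R^2}\Big(1+O\Big(\frac{L}{\sqrt R}\Big)\Big). \tag{1}$$
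*Moreover, if $\mathcal D$ is any set containing the sphere $\{\|x\|=R\}$, every minimum-norm fit on $\mathcal D$ satisfies*
$$|f(x)-g(x)|\le \frac{CL}{R^2}\,\big(R+\|x\|\big)\qquad\text{for all }x\in\mathbb R^d. \tag{2}$$

The proof, in Appendix B.3, follows the $2\times2$ Gram matrix of the activations at two opposite training points. The cost is bounded below by two scalar sums, one for each eigenvalue. A substantial saving requires an eigenvalue to fall to the scale of the biases, and bringing it back costs $2e\ln R-O(1)$.

Theorems 2 and 3 leave a window of constant ratio in $R$. At large depth, the error does not change gradually across it.

**Theorem 4** (A single critical radius). *For $L\ge L_0$ there is $R^*\in[cR_L,AR_L]$ with the following properties.*

1. *If $R<R^*$, every minimum-norm fit on $\mathbb B_R$ has $\min(s_+,s_-)\le e^{-L/1000}$.*
2. *If $R>R^*$, every minimum-norm fit on $\mathbb B_R$ satisfies (1).*

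The proof is in Appendix B.4.

**Reading the threshold.** As $R$ crosses $R^*$, the relative error falls from at least $1-e^{-L/1000}$ to $\Theta(Le^{-L/e})$. The fit on the training domain is perfect on both sides of the jump, so in-distribution validation cannot detect it. The scale $R_L$ grows by about $20\%$ with each layer.

## 5 Connections to Other Training Settings

**Finite samples.** Minimum-norm fits are the limits of ordinary regularized regression.

**Proposition 1** (Weight decay). *Let $x_1,x_2,\dots$ be i.i.d. with compact support $\mathcal D$, and let $0<\nu_n\to0$. Let $\theta_n$ minimize $\frac1n\sum_{i\le n}(f(x_i)-g(x_i))^2+\nu_n\|\theta\|^2$. Then $(\theta_n)$ is bounded, and almost surely each of its limit points is a minimum-norm fit on $\mathcal D$.*

The retained slopes are continuous in $\theta$, so our theorems describe their limits.

**Modules with nonnegative outputs.** In the graph tasks of Xu et al. (2021), modules often compute distances or degrees. For a directly supervised module of this kind, the threshold disappears.

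**Proposition 2** (One-signed targets). *If $\mathcal D$ has nonempty interior and $g\ge0$ on $\mathcal D$, then for every $L\ge2$ every minimum-norm fit equals $\sigma(g)$.*

Such a module is exact on the whole half-space $\{g\ge0\}$. It is the change of sign that demands range. Proposition 2 is an elementary equality case, close to the results of Jacot (2023b) on completely positive domains. Both propositions are proved in Appendix B.5.

## 6 Conclusion

Under weight decay, extrapolating a linear function takes a constant range with two layers and a range of order $e^{L/(2e)}$ with $L$ layers. Our results concern global minimizers with scalar output and penalized biases. We do not claim that gradient descent finds these minimizers. We have not optimized the constants, and the prefactor $R^*/R_L$ remains undetermined.

## A Theoretical Background

For a matrix, $\|\cdot\|$ denotes the operator norm. We write $\mathbf 1=(1,1)^\top$, and $\mathbf e$ for the first basis vector of $\mathbb R^d$.

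**Normalization.** Put $\alpha=\|\beta\|^{1/L}$. Dividing each $W_\ell$ by $\alpha$ and each $b_\ell$ by $\alpha^\ell$ divides $f$ by $\|\beta\|$. After also rotating the input, we may assume that the target is the first coordinate $x_1$. Up to the factor $\alpha^2$, the objective becomes the *cost* $\mathsf W+\mathsf B$, where
$$\mathsf W=\sum_\ell\|W_\ell\|_F^2,\qquad \mathsf B=\sum_\ell\omega_\ell\|b_\ell\|^2,\qquad \omega_\ell=\alpha^{2\ell-2}.$$
With $M=\max(\|\beta\|^2,\|\beta\|^{-2})$, we have $\omega_\ell\in[1/M,M]$ and $N=\sum_{\ell=2}^{L-1}1/\omega_\ell$. We use this normalization from now on. The exact network $\sigma(x_1)-\sigma(-x_1)$ costs $2L$, so every minimum-norm fit costs at most $2L$.

**Restriction to one input.** Deleting all columns of $W_1$ but the first restricts $f$ to the first axis. This preserves $s_\pm$ and does not increase the cost. Conversely, a univariate fit on $[-R,R]$ gives a fit on $\mathbb B_R$ of the same cost. Hence a minimum-norm fit on $\mathbb B_R$ restricts to a minimum-norm fit on $[-R,R]$.

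**Removing the biases.** Let $f^0,z_\ell^0,h_\ell^0$ refer to the network with the same weights and zero biases. Put
$$\Pi=\max_{1\le j\le\ell\le L}\ \prod_{k=j+1}^{\ell}\|W_k\|,$$
which does not involve $W_1$. Since $\sigma$ is 1-Lipschitz, for all $x$ and $\ell$,
$$\|z_\ell(x)-z_\ell^0(x)\|\le\Pi\sum_j\|b_j\|\le\Pi\sqrt{ML\mathsf B}. \tag{3}$$
As $f^0$ is positively homogeneous, $s_\pm=\pm f^0(\pm\mathbf e)$. Write $\delta_\pm=1-s_\pm$. For a univariate network with $f(\pm R)=\pm R$, (3) gives
$$R\,|\delta_\pm|\le\Pi\sqrt{ML\mathsf B}. \tag{4}$$

**Two opposite inputs.** Our main tool is the following lemma, proved in Appendix B.6.

**Lemma 1** (Two-point inequality). *Let $f$ be a univariate network and $r>0$, with $f(r)>0>f(-r)$. Let $\kappa>0$; if $f$ has no biases, $\kappa=0$ is also allowed. Define*
$$H_0=rI_2,\qquad H_\ell=[\,h_\ell(r),\,h_\ell(-r)\,]\ \ (0<\ell<L),\qquad H_L=\operatorname{diag}(f(r),-f(-r)).$$
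*Put $G_\ell=H_\ell^\top H_\ell$ and $c_\ell=\|W_\ell\|_F^2+2\|b_\ell\|^2/\kappa$, omitting the last term if $\kappa=0$. If $\kappa=0$, all $G_\ell$ are invertible. Moreover:*

*(a) $c_\ell\ge\operatorname{tr}\big(G_\ell(G_{\ell-1}+\kappa I)^{-1}\big)$ for $1\le\ell\le L$.*

*(b) If all $G_\ell$ are invertible, then*
$$\gamma_\ell:=c_\ell-2-\ln\frac{\det G_\ell}{\det(G_{\ell-1}+\kappa I)}\ge0,$$
*and $\Pi\le\sqrt2\,e^{\sqrt{2L\Gamma}}$, where $\Gamma=\sum_\ell\gamma_\ell$.*

*(c) If $\kappa=0$, the two nonzero singular values of $T_\ell=H_\ell G_{\ell-1}^{-1}H_{\ell-1}^\top$ are within $\sqrt{\gamma_\ell}$ of $1$. Also $\|W_\ell-T_\ell\|\le\sqrt{\gamma_\ell}$ for $1<\ell<L$, and $\|W_L-(1,-1)T_L\|\le\sqrt{\gamma_L}$.*

If $s_\pm>0$, apply (b) to $f^0$ with $r=1$ and $\kappa=0$. The sum telescopes, giving
$$\Gamma^0:=\mathsf W-2L-2\ln(s_+s_-)\ge0,\qquad \Pi\le\sqrt2\,e^{\sqrt{2L\Gamma^0}}. \tag{5}$$
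Consequently every network, in any input dimension, satisfies
$$\min(s_+,s_-)\le e^{(\mathsf W-2L)/4}. \tag{6}$$

## B Proofs

### B.1 Proof of Theorem 1

By continuity we may take $\mathcal D$ open. Write $\hat x=(x,1)$, and let $K^*=\{w:w^\top\hat x\ge0\text{ on }\mathcal D\}$ be the dual cone of $K$. We use the standard formula
$$\operatorname{dist}(y,K)=\max\{-w^\top y:w\in K^*,\ \|w\|\le1\}.$$
It gives $\rho=\max\{|w^{(1)}|:w\in K^*,\ \|w\|\le1\}$, where $w^{(1)}$ is the first coordinate.

A network $f=b+\sum_ja_j\sigma(w_j^\top\hat x)$ costs at least $2\sum_j|a_j|\|w_j\|+\omega_2b^2$. Rescaling its neurons attains this value.

**A constraint on every fit.** Let $J_0$ index the neurons for which $w_j^\top\hat x$ takes both signs on $\mathcal D$. Let $J_+$ index those with $w_j\in K^*$. All other neurons vanish on $\mathcal D$.

Since $\sigma(t)=(t+|t|)/2$, the function $F=\sum_{J_0}a_j|w_j^\top\hat x|$ is affine on $\mathcal D$. Group its terms by their zero hyperplane, so that each group is a multiple of a single $|w^\top\hat x|$. As $\mathcal D$ is connected and open, each hyperplane contains a point of $\mathcal D$ that lies on none of the others. Differentiability at that point forces the multiple to be zero. Hence $F=0$ on $\mathbb R^d$. Comparing coefficients of $x_1$ on $\mathcal D$ now gives
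$$1=\tfrac12\sum_{J_0}a_jw_j^{(1)}+\sum_{J_+}a_jw_j^{(1)}\le\tfrac12\sum_{J_0}|a_j|\|w_j\|+\rho\sum_{J_+}|a_j|\|w_j\|. \tag{7}$$

**The case $\rho<1/2$.** A minimum-norm fit costs at most $4$, so $\sum_j|a_j|\|w_j\|\le2$. Then (7) forces $a_jw_j=0$ for $j\notin J_0$. Thus $f$ is affine on $\mathbb R^d$ and equals the target.

**The case $\rho>1/2$.** Choose a unit vector $w=(\bar w,w_0)\in K^*$ and a sign $\zeta$ with $\zeta w^{(1)}=\rho$. Put $p=\mathbf e-\epsilon\zeta\bar w$. The network
$$\sigma(p^\top x)-\sigma(-p^\top x)+\epsilon\zeta\big(\sigma(w^\top\hat x)-w_0\big)$$
fits $\mathcal D$. After rescaling it costs $4\|p\|+2\epsilon+O(\epsilon^2)=4-(4\rho-2)\epsilon+O(\epsilon^2)$. This is below $4$ for small $\epsilon>0$, and (6) gives the claim.

**The ball.** Here $K^*=\{(\bar w,w_0):w_0\ge R\|\bar w\|\}$, so $\rho=(1+R^2)^{-1/2}$. The fit $\frac12\sigma(R+x_1)-\frac12\sigma(R-x_1)$ costs $2/\rho$. If $\rho>1/2$, then (7) shows that every fit costs at least $2/\rho+\omega_2b^2$. A minimum-norm fit therefore has $b=0$, has no contributing neurons outside $J_+$, and attains equality in (7). This forces $f=a\sigma(R+x_1)-(1-a)\sigma(R-x_1)$. Finally, $f(0)=0$ gives $a=1/2$. ∎

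### B.2 Proof of Theorem 2

We construct two univariate fits on $[-R,R]$. Each bounds the cost of a minimum-norm fit on $\mathcal D$.

**First construction.** For $0<\epsilon<1/2$, take $h_1=(\sigma(x),\sigma(-x))^\top$ and
$$W_\ell=I\ \ (2\le\ell\le L-2),\qquad W_{L-1}=I-\epsilon\mathbf 1\mathbf 1^\top,\qquad W_L=(1,-1).$$
Set $b_1=0$, $b_L=0$, and $b_\ell=\frac{\epsilon R}{(1-2\epsilon)N\omega_\ell}\mathbf 1$ for $2\le\ell\le L-1$. Then $z_{L-1}=h_1+(p-\epsilon|x|)\mathbf 1$ for a constant $p\ge\epsilon R$. This vector is nonnegative on $[-R,R]$, so $f(x)=x$ there. The cost is
$$2L-4\epsilon+4\epsilon^2+\frac{2\epsilon^2R^2}{(1-2\epsilon)^2N}. \tag{8}$$
For small $\epsilon$ this is below $2L$, and (6) gives $\min(s_+,s_-)<1$.

**Second construction.** Let $m=\lfloor2\ln R\rfloor+1$, so that $R^{2/m}\le e$. If $L\ge m+3$, use these layers in order:

1. One layer computes $h_1=(\sigma(x),\sigma(-x)/R)^\top$.
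2. One layer computes $y=\sigma(1+h_{1,1}-h_{1,2})$.
3. The next $L-m-3$ layers copy $y$.
4. One layer computes $(\sigma(y-1),\sigma(1-y))^\top$, which equals $h_1$ on $[-R,R]$.
5. The next $m-1$ layers have weights $\operatorname{diag}(1,R^{1/m})$, and the output layer has weights $(1,-R^{1/m})$.

This network fits $[-R,R]$, with $\mathsf W\le L+3+em$ and $\mathsf B\le3M$. Its cost is at most $L+2e\ln R+6+3M$. If $L\le m+2$, the exact network already obeys this bound. By (6), every minimum-norm fit has
$$\min(s_+,s_-)\le\exp\Big(\frac{2e\ln R-L+6+3M}{4}\Big)=C\,(R/R_L)^{e/2}.\qquad∎$$

### B.3 Proof of Theorem 3

**Overview of proof.** Lemmas 2 and 3 show that the slopes are roughly correct when $R\ge AR_L$. Lemma 4 improves this to the right order, and Lemma 5 finds the constant. All networks in these lemmas are univariate.

**Lemma 2** (Scalar sequences). *Let $\kappa>0$ and $\lambda_0,\dots,\lambda_L\ge0$, with $\lambda_0=\lambda_L=R^2$. Put*
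$$t_\ell=\frac{\lambda_\ell}{\lambda_{\ell-1}+\kappa},\qquad S=\sum_{\ell=1}^Lt_\ell,\qquad \mu=\min_\ell\lambda_\ell.$$
*Then (i) $\mu+e\kappa\ge R^2e^{-S/e}$, and (ii) $S\ge L-1$ whenever $R\ge AR_L$ with $A$ large enough in terms of $\kappa$.*

*Proof.* Choose $k$ with $\lambda_k=\mu$. Since $t\le e^{t/e}$ and $1+t/e\le e^{t/e}$,
$$\lambda_\ell+e\kappa=t_\ell\lambda_{\ell-1}+(1+t_\ell/e)\,e\kappa\le e^{t_\ell/e}(\lambda_{\ell-1}+e\kappa).$$
Iterating from $k$ to $L$ proves (i).

For (ii), suppose first that $\mu\le20\kappa$. Then (i) gives $S\ge L+e\ln(A^2/(23\kappa))\ge L$. Otherwise, telescoping gives
$$\sum_{\ell\le k}\ln t_\ell\ge-\ln\frac{R^2}{\mu}-\frac{\kappa k}{\mu},\qquad \sum_{\ell>k}\ln t_\ell\ge\ln\frac{R^2}{\mu}-\frac{\kappa(L-k)}{\mu}.$$
If $\mu\ge\kappa L$, the inequality $t\ge1+\ln t$ yields $S\ge L-1$. If $20\kappa<\mu<\kappa L$, use $t\ge\frac12+\frac14\ln t$ for $\ell\le k$ and $t\ge\frac12+2\ln t$ for $\ell>k$. Both hold for all $t>0$. They yield
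$$S\ge\frac L2+\frac74\ln\frac{R^2}{\mu}-\frac{2\kappa L}{\mu}\ge\Big(\frac25+\frac7{4e}\Big)L+\frac74\ln\frac{A^2}{\kappa L}.$$
The coefficient of $L$ exceeds $1.04$. So for large $A$, the right side is at least $L$ for every $L$. ∎

**Lemma 3** (Rough slopes). *If $R\ge AR_L$ with $A$ large enough, every network with $f(\pm R)=\pm R$ and cost at most $2L+1$ has $|\delta_\pm|\le1/L$.*

*Proof.* Apply Lemma 1 with $r=R$ and $\kappa=2M$. Then $\sum_\ell c_\ell\le2L+1$ and $G_0=G_L=R^2I$.

Let $\lambda_\ell^{(1)}\ge\lambda_\ell^{(2)}$ be the eigenvalues of $G_\ell$. In an orthonormal eigenbasis of $G_{\ell-1}$, the diagonal entries of $G_\ell$ lie between these eigenvalues and have the same sum. Hence Lemma 1(a) gives
$$c_\ell\ge\frac{\lambda^{(1)}_\ell}{\lambda^{(1)}_{\ell-1}+\kappa}+\frac{\lambda^{(2)}_\ell}{\lambda^{(2)}_{\ell-1}+\kappa}.$$
The two sums of Lemma 2 therefore satisfy $S^{(1)}+S^{(2)}\le2L+1$. Part (ii) gives $S^{(1)}\ge L-1$, so $S^{(2)}\le L+2$. Part (i) then gives
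$$\min_\ell\lambda^{(2)}_\ell\ge A^2e^{-2/e}-e\kappa\ge A^2/4.$$
Thus Lemma 1(b) applies, and for large $A$,
$$\Gamma=\sum_\ell c_\ell-2L+\sum_{\ell=0}^{L-1}\ln\det(I+\kappa G_\ell^{-1})\le1+\frac{8\kappa L}{A^2}\le1+\frac L{200}.$$
By (4),
$$|\delta_\pm|\le\frac{\sqrt{2ML(2L+1)}\;e^{\sqrt{2L}+L/10}}{A\,e^{L/(2e)}}.$$
Since $1/10<1/(2e)$, a large enough $A$ makes this at most $1/L$ for every $L$. ∎

**Lemma 4** (Order of the error). *Let $L\ge3$. Suppose that $f(\pm R)=\pm R$, the cost is at most $2L$, and $|\delta_\pm|\le1/L$. Then $\Pi=O(1)$, and $|\delta_\pm|$, $\Gamma^0$ and $\mathsf B$ are all $O(L/R^2)$.*

*Proof.* Let $\delta=\max|\delta_\pm|\le1/3$. By the definition of $\Gamma^0$,
$$\Gamma^0+\mathsf B\le-2\ln(s_+s_-)\le-4\ln(1-\delta)\le6\delta. \tag{9}$$
So $L\Gamma^0\le6$, and (5) gives $\Pi=O(1)$. Now (4) reads $R\delta=O(\sqrt{L\delta})$, that is, $\delta=O(L/R^2)$. Substituting into (9) finishes the proof. ∎

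**Lemma 5** (The constant). *Let $L\ge3$, and let $R/L^2$ exceed a large enough constant. Every minimum-norm fit on $[-R,R]$ with $|\delta_\pm|\le1/L$ satisfies (1).*

*Proof.* Put $\eta=L/R$, so that $L\eta$ is small.

*Step 1: the weights carry two channels.* For $1\le\ell<L$, let $u_\ell=h^0_\ell(1)$, $v_\ell=h_\ell^0(-1)$ and $U_\ell=[u_\ell,v_\ell]$. Put $U_0=I_2$. These are the matrices $H_\ell$ of Lemma 1 for $f^0$, with $r=1$ and $\kappa=0$. By Lemma 4,
$$\sum_\ell\sqrt{\gamma_\ell}\le\sqrt{L\Gamma^0}=O(\eta).$$
We have $U_\ell=T_\ell U_{\ell-1}$, and the row space of $T_\ell$ is the column space of $U_{\ell-1}$. By Lemma 1(c), the singular values of $U_\ell$ lie between $\prod_k(1-\sqrt{\gamma_k})$ and $\prod_k(1+\sqrt{\gamma_k})$. Using Lemma 1(c) again, we obtain, in operator norm,
$$U_\ell^\top U_\ell=I+O(\eta),\qquad W_\ell=U_\ell U_{\ell-1}^\top+O(\eta)\ \ (1<\ell<L),\qquad W_L=(u_{L-1}-v_{L-1})^\top+O(\eta). \tag{10}$$

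*Step 2: the effect of the biases.* Fix $x\ge1$. By (3) and Lemma 4, $\|z_\ell-z_\ell^0\|=O(\eta)$. Write
$$\sigma(z_\ell)-\sigma(z^0_\ell)=D_\ell(z_\ell-z_\ell^0),$$
with $D_\ell$ diagonal and its entries in $[0,1]$. Where two preactivations coincide, take the entry to be $1$ if they are positive and $0$ otherwise.

Suppose $u_{\ell,j}>0$ and $(D_\ell)_{jj}<1$. Then $z_{\ell,j}<0<z^0_{\ell,j}=xu_{\ell,j}$, so $u_{\ell,j}\le|z_{\ell,j}-z^0_{\ell,j}|$. Likewise, if $v_{1,j}>0$ and $(D_1)_{jj}>0$, then $z_{1,j}>0>z^0_{1,j}=-xv_{1,j}$, so $v_{1,j}\le|z_{1,j}-z^0_{1,j}|$. Hence
$$D_\ell u_\ell=u_\ell+O(\eta),\qquad D_1v_1=O(\eta). \tag{11}$$

Unrolling the layers gives
$$f(x)-f^0(x)=b_L+\sum_{\ell=1}^{L-1}q_\ell^\top b_\ell,\qquad q_{L-1}=D_{L-1}W_L^\top,\quad q_\ell=D_\ell W_{\ell+1}^\top q_{\ell+1}. \tag{12}$$
We claim that
$$q_\ell=u_\ell-a_\ell D_\ell v_\ell+\xi_\ell,\qquad a_\ell\in[0,1],\quad\|\xi_\ell\|=O(L\eta). \tag{13}$$
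For $\ell=L-1$, this follows from (10) and (11), with $a_{L-1}=1$ and error $O(\eta)$.

For the induction step, set $a_\ell=a_{\ell+1}\min(1,\,v_{\ell+1}^\top D_{\ell+1}v_{\ell+1})$. In every layer, nonnegativity of the entries gives $0\le u^\top Dv\le u^\top v=O(\eta)$ and $0\le v^\top Dv\le1+O(\eta)$. So by (10),
$$W_{\ell+1}^\top\big(u_{\ell+1}-a_{\ell+1}D_{\ell+1}v_{\ell+1}\big)=u_\ell-a_\ell v_\ell+O(\eta).$$
Together with (11), this gives $\|\xi_\ell\|\le\|W_{\ell+1}\|\,\|\xi_{\ell+1}\|+O(\eta)$. Since $\Pi=O(1)$, (13) follows.

*Step 3: the bias cost of a slope error.* For $x\in[1,R]$ we have $f(x)-f^0(x)=\delta_+x$. Subtract (12) at $x=1$ from (12) at $x=R$. The terms $b_L$ and $u_\ell^\top b_\ell$ cancel. At both points, $a_\ell D_\ell v_\ell$ lies entrywise between $0$ and $v_\ell$, and for $\ell=1$ it is $O(\eta)$. Therefore
$$(R-1)|\delta_+|\le\sum_{\ell=2}^{L-1}v_\ell^\top|b_\ell|+O(L\eta)\sum_\ell\|b_\ell\|,$$
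where $|b_\ell|$ is taken entrywise. Applying the argument to $-f(-x)$ gives the same bound for $\delta_-$, with $u_\ell$ in place of $v_\ell$.

We have $\|U_\ell\|=1+O(\eta)$, and Cauchy–Schwarz gives $\sum_{\ell=2}^{L-1}\|b_\ell\|\le\sqrt{N\mathsf B}$. Also $N\ge L/(3M)$, so $\sum_\ell\|b_\ell\|=O(\sqrt{N\mathsf B})$. The triangle inequality in $\mathbb R^2$ now yields
$$R\sqrt{\delta_+^2+\delta_-^2}\le(1+O(L\eta))\sqrt{N\mathsf B}. \tag{14}$$

*Step 4: comparison with the first construction.* Put $\epsilon=N/R^2$ and $\delta_\pm=\epsilon y_\pm$. By Lemma 4, $y_\pm=O(1)$. By (5) and (14),
$$\mathsf W+\mathsf B\ge2L+2\ln(s_+s_-)+\mathsf B\ge2L+\epsilon\Big(\sum_\pm(y_\pm^2-2y_\pm)-O(L\eta)\Big).$$
By minimality and (8), $\mathsf W+\mathsf B\le2L-2\epsilon+O(\epsilon^2)$. Since $\epsilon=O(L\eta)$, we conclude that
$$\sum_\pm(y_\pm-1)^2=O(L\eta)=O(L^2/R).$$
This is (1). ∎

**Completing the proof.** For large $A$, the condition $R\ge AR_L$ makes $R/L^2$ large for every $L$. So (1) follows from Lemmas 3 and 5.

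For (2), apply Lemmas 3 and 4 to the restriction of $f$ to the first axis. They give $\Pi=O(1)$ and $\mathsf B=O(L/R^2)$. Neither quantity involves $W_1$, so (3) gives $|f-f^0|=O(L/R)$ on all of $\mathbb R^d$. In particular, $|f^0-g|=O(L/R)$ on the sphere of radius $R$. By homogeneity, $|f^0(x)-g(x)|=O(L\|x\|/R^2)$ everywhere, and (2) follows. ∎

### B.4 Proof of Theorem 4

Call a minimum-norm fit on $[-R,R]$ *accurate* if $|\delta_\pm|\le1/L$, and *collapsed* if $\min(s_+,s_-)\le e^{-L/1000}$. Throughout, $L\ge L_0$ is large.

**Every minimum-norm fit is accurate or collapsed.** If $R\le\sqrt{R_L}$, apply Theorem 2 with radius $\sqrt{R_L}$. It gives $\min(s_+,s_-)\le Ce^{-L/8}$, so the fit is collapsed.

Now suppose $R>\sqrt{R_L}$ and the fit is not collapsed. Since $\mathsf W\le2L$, we have $\Gamma^0\le L/250$. By (4), (5) and $\mathsf B\le2L$,
$$|\delta_\pm|\le2\sqrt M\,L\,e^{0.09L-L/(4e)}.$$
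As $1/(4e)>0.091$, the fit is accurate.

An accurate fit has $s_\pm\ge2/3$. By Theorem 2, it can therefore occur only when $R\ge cR_L$.

**Accuracy persists as the radius grows.** Multiplying all biases by $t>0$ replaces $f(x)$ by $tf(x/t)$. This multiplies the fitted radius by $t$ and $\mathsf B$ by $t^2$. It leaves $\mathsf W$ and $s_\pm$ unchanged.

Let $f_1$ be an accurate fit at radius $R$. Let $f_2$ be any minimum-norm fit at radius $tR$, where $t>1$. Comparing each with a rescaling of the other gives
$$\mathsf W_1+\mathsf B_1\le\mathsf W_2+t^{-2}\mathsf B_2,\qquad \mathsf W_2+\mathsf B_2\le\mathsf W_1+t^2\mathsf B_1.$$
Multiply the first inequality by $t^2$ and add the second. This gives $\mathsf W_1\le\mathsf W_2$. By (5) and (9) for $f_1$, we have $\mathsf W_1\ge2L-6/L$. Hence $\mathsf B_2\le2L-\mathsf W_2\le6/L$.

Now multiply the biases of $f_2$ by $\sqrt{L/6}$. The new network has the same retained slopes and costs at most $2L+1$. It fits a radius of at least $c\sqrt{L/6}\,R_L\ge AR_L$. By Lemma 3, $f_2$ is accurate.

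**The critical radius.** Let $R^*$ be the infimum of the radii that admit an accurate fit. We have shown $R^*\ge cR_L$, and Lemma 3 gives $R^*\le AR_L$. Below $R^*$ every minimum-norm fit is collapsed. Above $R^*$ every minimum-norm fit is accurate, and Lemma 5 applies because $cR_L/L^2$ is large. ∎

### B.5 Proofs of Propositions 1 and 2

**Proposition 1.** Let $\theta^*$ be a minimum-norm fit. Comparing objectives shows that $\|\theta_n\|\le\|\theta^*\|$ and that the empirical loss of $\theta_n$ is at most $\nu_n\|\theta^*\|^2$. The loss is continuous on the compact set $\{\|\theta\|\le\|\theta^*\|\}\times\mathcal D$, so the uniform law of large numbers applies. Almost surely, every limit point therefore has zero population loss. By continuity it fits $\mathcal D$, and its norm is at most $\|\theta^*\|$. ∎

**Proposition 2.** A chain of single neurons computes $\sigma(x_1)$ at cost $L$. Take a minimum-norm fit, and let $w$ be the first column of $W_1$. Since $f$ has slope $1$ along $\mathbf e$ in the interior of $\mathcal D$,
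$$\|w\|\prod_{\ell\ge2}\|W_\ell\|_F\ge1.$$
By the AM–GM inequality, the squares of these $L$ norms sum to at least $L$. So they all equal $1$, and the biases and the other columns of $W_1$ vanish. Thus $f=s_+\sigma(x_1)-s_-\sigma(-x_1)$. Interior points of $\mathcal D$ have $x_1>0$, so $1=s_+\le\|\sigma(w)\|$. This forces $w\ge0$, and hence $s_-=0$. ∎

### B.6 Proof of Lemma 1

Suppose $\kappa=0$ and the columns of some hidden $H_\ell$ are dependent. They are nonnegative, so one is a nonnegative multiple of the other. By homogeneity the same holds for $f(r)$ and $f(-r)$, contradicting their signs. So all $G_\ell$ are invertible in this case.

**Layers $\ell\ge2$.** Set
$$\hat H=\begin{pmatrix}H_{\ell-1}\\ \sqrt\kappa\,I_2\end{pmatrix},\qquad V=\big[\,W_\ell,\ \ b_\ell\mathbf 1^\top/\sqrt\kappa\,\big],$$
omitting the second blocks if $\kappa=0$. Then $\|V\|_F^2=c_\ell$ and $Z:=V\hat H=[z_\ell(r),z_\ell(-r)]$. Put
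$$Q=\hat H^\top\hat H=G_{\ell-1}+\kappa I,\qquad P=Q^{-1}\hat H^\top,\qquad Z_\pm=\sigma(\pm Z).$$
We have the orthogonal decomposition $V=(Z_+-Z_-)P+V^\perp$, where $V^\perp=V(I-\hat HP)$.

The activations are nonnegative, so the off-diagonal entry of $Q$ is nonnegative and that of $Q^{-1}$ is nonpositive. Corresponding rows of $Z_+$ and $Z_-$ have disjoint supports. Since $PP^\top=Q^{-1}$,
$$\langle Z_+P,\,Z_-P\rangle=\operatorname{tr}\big(Z_+Q^{-1}Z_-^\top\big)\le0.$$
Therefore
$$c_\ell\ge\|Z_+P\|_F^2+\|Z_-P\|_F^2+\|V^\perp\|_F^2.$$

Define $T_\ell=H_\ell P$. For $\ell<L$ we have $H_\ell=Z_+$, and we put $E_\ell=V-T_\ell=V^\perp-Z_-P$. For $\ell=L$, the rows of $H_L$ are $Z_+$ and $Z_-$, and we put $E_L=V-(1,-1)T_L=V^\perp$. In both cases,
$$c_\ell\ge\|T_\ell\|_F^2+\|E_\ell\|_F^2,\qquad\|T_\ell\|_F^2=\operatorname{tr}(G_\ell Q^{-1}). \tag{15}$$

**The first layer.** Entrywise, $0\le H_1\le r[\sigma(W_1),\sigma(-W_1)]+|b_1|\mathbf 1^\top$. By Cauchy–Schwarz,
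$$\|H_1\|_F\le r\|W_1\|+\sqrt2\,\|b_1\|\le\sqrt{(r^2+\kappa)\,c_1}.$$
So (15) holds with $Q=(r^2+\kappa)I$, $T_1=H_1/\sqrt{r^2+\kappa}$ and $E_1=0$. This proves (a).

**The slack.** Suppose all $G_\ell$ are invertible, and let $\tau_1\ge\tau_2$ be the nonzero singular values of $T_\ell$. Their squares are the eigenvalues of $G_\ell Q^{-1}$. Since $\tau^2-1-\ln\tau^2\ge(\tau-1)^2$ for $\tau>0$, (15) gives
$$\gamma_\ell\ge(\tau_1-1)^2+(\tau_2-1)^2+\|E_\ell\|_F^2 .$$
This proves (c) and $\gamma_\ell\ge0$. It also gives
$$\|W_\ell\|\le\tau_1+\|E_\ell\|\le1+\sqrt{2\gamma_\ell}\quad(1<\ell<L),\qquad \|W_L\|\le\sqrt2\,\big(1+\sqrt{2\gamma_L}\big).$$
Hence $\Pi\le\sqrt2\exp\big(\sum_\ell\sqrt{2\gamma_\ell}\big)\le\sqrt2\,e^{\sqrt{2L\Gamma}}$, which completes (b). ∎
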